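# The Price of Double Contamination in Sparse Gaussian Density Ratio Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much arbitrary outliers damage density ratio estimation (DRE) when they enter both the reference and the target dataset. The inliers are centered $d$-dimensional Gaussians with well-conditioned, possibly dense precision matrices. Their difference has bounded degree and at most $k\le d$ nonzero entries, each larger in magnitude than a small constant. Each dataset has $n$ points, and an adversary replaces a fraction $\varepsilon$ of them. If $\varepsilon<1/2$ is bounded away from $1/2$, then, up to logarithmic factors and rounding, the minimax number of support errors is $\varepsilon^2(1+k/n)$ for all $n\ge\sqrt k$. The estimator takes exponential time. It extends to every fixed $\varepsilon<1$ if a short list of answers is allowed. We also study exact support recovery under Huber contamination with a small fixed ratio. With two contaminated datasets, order $k$ samples are necessary, and $O(k\log d)$ suffice in polynomial time. With one contaminated dataset, $k^{1-a}$ samples suffice for some $a>0$, up to logarithmic factors. Double contamination is therefore polynomially harder than single contamination.

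## 1. Introduction

Density ratio estimation compares a reference distribution with a target distribution through the ratio of their densities (Sugiyama et al., 2012). A central application is the differential graphical model, which describes the interactions that differ between two networks (Zhao et al., 2014; Liu et al., 2017a). Interactions common to both networks cancel in the ratio. A sparse change can thus be learned even when neither network can.

Outliers make this task difficult. Trimmed DRE tolerates certain outliers in the reference dataset (Liu et al., 2017b). Nagumo & Fujisawa (2024) pointed out that applications need protection against heavy contamination of both datasets, which they named doubly strong robustness. Their Weighted DRE and γ-DRE achieve it with a weight function that nearly vanishes on the outliers.

This theory leaves two questions open. First, the weight must be chosen with some knowledge of where the outliers lie. The non-asymptotic analysis of Nagumo & Fujisawa (2025) assumes that $k^{3/2}\varepsilon\nu$ is small, where $\nu$ measures the weight left on the outliers. For outliers that resemble inliers, this permits only $\varepsilon\lesssim k^{-3/2}$. What can be recovered under heavy contamination with no assumption on the outliers? Second, is contamination of both datasets intrinsically harder than contamination of one?

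We answer both questions for well-conditioned Gaussian networks whose changes have bounded degree and a minimum size.

The first answer is that almost the whole differential graph survives. We construct an estimator, Certified DRE, which makes about $\varepsilon^2(1+k/n)$ errors once $n$ exceeds $\sqrt k$ by a polylogarithmic factor. If the outliers may form half of a dataset or more, it returns a list of bounded length. The bound is optimal up to logarithms against an adaptive adversary. Its dependence on $k/n$ is also optimal in Huber's model for fixed $\varepsilon$. Thus the squared effect of contamination is not the familiar dimension-free $\varepsilon^2$, but is amplified by $k/n$.

The second answer is yes. For a small fixed Huber contamination ratio, exact recovery needs order $k$ samples if both datasets are contaminated. A polynomial-time method, Greedy DRE, attains this up to a factor $\log d$. If either dataset is known to be clean, polynomially fewer samples suffice.

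Section 2 describes the model. Section 3 presents the methods, the theorems and the related works. All proofs are in the appendices.

## 2. Density Ratio Estimation

### 2.1. Density Ratio Function

Let $p^*=\mathcal N(0,\Sigma_p)$ and $q^*=\mathcal N(0,\Sigma_q)$ on $\mathbb R^d$, with precision matrices $\Omega_p$ and $\Omega_q$. Their ratio is log-linear in the features $x_ux_v$:
$$p^*(x)/q^*(x)\propto\exp(-x^T\Delta x/2),\qquad \Delta=\Omega_p-\Omega_q .$$
We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle A,B\rangle=\operatorname{tr}(A^TB)$.

Fix constants $M\ge3$ and $s\ge2$. For $1\le k\le sd$ and $0<\beta\le1$, let $\mathcal D$ be the set of symmetric matrices $Z$ such that $\|Z\|\le M$, at most $k$ entries are nonzero, at most $s$ entries per row are nonzero, and every nonzero entry has magnitude at least $\beta$.

**Assumption 2.1.** The eigenvalues of $\Sigma_p$ and $\Sigma_q$ lie in $[1/M,M]$, and $\Delta\in\mathcal D$.

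Neither precision matrix needs to be sparse, and there is no incoherence condition. For fixed $\beta$, bounded degree follows from the other conditions, because a row of $\Delta$ has at most $M^2/\beta^2$ nonzero entries.

### 2.2. Contamination and Error Measure

We observe $n$ reference points $x_i$ and $n$ target points $y_j$ under one of two models.

- **Huber contamination (H).** The points are independent draws from $(1-\varepsilon_p)p^*+\varepsilon_p\delta_p$ and $(1-\varepsilon_q)q^*+\varepsilon_q\delta_q$. The outlier distributions $\delta_p,\delta_q$ are arbitrary.
- **Adaptive contamination (A).** An adversary inspects two independent clean samples. It then replaces at most $\varepsilon_pn$ reference points and $\varepsilon_qn$ target points.

The error of an estimate $Z$ is the size of a symmetric difference:
$$\operatorname{err}(Z)=|\operatorname{supp}Z\,\triangle\,\operatorname{supp}\Delta| .$$
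Exact recovery means $\operatorname{err}(Z)=0$. Estimators may use $M,s,k,\beta,\varepsilon_p,\varepsilon_q$. Put $\varepsilon=\max\{\varepsilon_p,\varepsilon_q\}$ and $\ell=\log(dn)$, with $d,n\ge3$. Positive constants $c,C$ depend only on $M$ and $s$ unless stated otherwise.

## 3. Robust Density Ratio Estimation

### 3.1. Certified DRE

#### 3.1.1. Formulation

Instead of fixing a weight function, we search over zero-one weights on the observations. We retain an estimate if reweighting cannot move many of its entries.

The estimating function is
$$\psi(x,y;Z)=yy^T-xx^T-xx^TZyy^T .$$
For independent inliers it has mean zero at $Z=\Delta$, by the identity $\Sigma_p\Delta\Sigma_q=\Sigma_q-\Sigma_p$ used by Zhao et al. (2014).

Suppose $\varepsilon\le1-\alpha$ for a constant $\alpha\in(0,1)$, and let $\zeta=\alpha^6/20$. Permute each dataset at random, and form $L=\lceil\ell^9\rceil$ batches of size $N=\lfloor n/L\rfloor$.

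A *selection* $\Lambda=(I_t,J_t)_{t\le L}$ specifies the retained reference and target indices in each batch. Its *mass* is $(LN^2)^{-1}\sum_t|I_t||J_t|$. Selections are intersected batch by batch. A selection is *feasible* if $|I_t|\ge(1-\bar\varepsilon_p)N$ and $|J_t|\ge(1-\bar\varepsilon_q)N$ for all $t$, where
$$\bar\varepsilon_g=\varepsilon_g+4\sqrt{\varepsilon_g\ell/N}+4\ell/N\qquad(g=p,q).$$
Two selections *overlap* if their intersection has mass at least $2\zeta$.

A set $T\subset[d]^2$ is *admissible* if it has at most $2k$ elements, and at most $2s$ in each row and column. A matrix is admissible if its support is. Let $P_T$ set the entries outside $T$ to zero. Starting from $Z_0=0$, with step size $\lambda=\ell^{-3}$, compute
$$Z_t=Z_{t-1}+\frac{\lambda}{N^2}P_T\sum_{i\in I_t,\,j\in J_t}\psi(x_i,y_j;Z_{t-1}),\qquad \Phi(T,\Lambda)=Z_L. \tag{1}$$
With a sufficiently large constant $C_1=C_1(M,s,\alpha)$, define
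$$\kappa=\sqrt{1+k/N},\qquad \rho(m)=\ell^{C_1}\kappa\sqrt m\left(\varepsilon+\sqrt{m/N}\right).$$

A pair $(Z,\Lambda)$, with $Z\in\mathcal D$ and $\Lambda$ feasible, is *certified* if
$$|\langle S,\Phi(T,\Lambda\cap\Lambda')-Z\rangle|\le\rho(m) \tag{2}$$
for all of the following:

- every feasible $\Lambda'$ that overlaps $\Lambda$;
- every admissible $T\supseteq\operatorname{supp}Z$;
- every $S\in\{0,\pm1\}^{d\times d}$ supported in $T$ whose number $m$ of nonzero entries is at least $|T\setminus\operatorname{supp}Z|$.

Certified DRE chooses a maximal family of certified pairs whose selections do not overlap one another. It returns their matrices. The search takes exponential time.

#### 3.1.2. Doubly Strong Robustness

**Theorem 3.1.** *Suppose Assumption 2.1 and either (H) or (A), with $\varepsilon\le1-\alpha$. There is $C=C(M,s,\alpha)$ with the following property. Let $0<\eta\le\beta$ and*
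$$n\ge\ell^C\left(\eta^{-2}+\sqrt k/\eta\right).$$
*With probability at least $1-1/d$, Certified DRE returns at most $\lceil\{(1-\varepsilon_p)(1-\varepsilon_q)\}^{-1}\rceil$ matrices, and one of them satisfies*
$$\operatorname{err}(Z)\le\#\{(u,v):|Z_{uv}-\Delta_{uv}|\ge\eta\}\le\ell^C\,\frac{\varepsilon^2}{\eta^2}\left(1+\frac kn\right).$$
*If $\varepsilon\le1/2-\alpha$, it returns a single matrix.*

Appendix A contains the proof. For fixed $\eta=\beta$, the error divided by $k$ is at most a polylogarithmic multiple of $1/k+1/n$. This ratio can be small although neither contamination ratio is small. In this sense, doubly strong robustness holds with arbitrary outliers.

#### 3.1.3. Optimality

The following example explains the factor $k/n$.

**Example 3.2.** Write $x=(u,v)\in\mathbb R^m\times\mathbb R^K$, and let $W\in\mathbb R^{K\times m}$. Let $u$ be standard normal under both distributions. Given $u$, let $v\sim\mathcal N(Wu,\mathrm{Id})$ under $q^*$ and $v\sim\mathcal N(Wu/2,\mathrm{Id}/2)$ under $p^*$. Then
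$$\Omega_q=\begin{pmatrix}\mathrm{Id}+W^TW&-W^T\\-W&\mathrm{Id}\end{pmatrix},\qquad \Delta=\begin{pmatrix}-W^TW/2&0\\0&\mathrm{Id}\end{pmatrix}.$$
The block $W$ is common to both networks, yet it determines whether the first block of $\Delta$ vanishes. If $W$ is spread over many coordinates, it is visible only through weak correlations between observations. Outliers can create or cancel these correlations.

**Theorem 3.3.** *Let $\beta\le1/100$, $C\le k\le d$, and $\varepsilon_p=\varepsilon_q=\varepsilon\le1/2$. For every estimator and each statement below, there are distributions satisfying Assumption 2.1, and a contamination, for which the statement holds with probability at least $1/3$.*

1. *Under (A), $\operatorname{err}\ge\lfloor c\min\{k,\ n,\ \varepsilon^2\beta^{-2}(1+k/n)\}\rfloor$.*
2. *Under (H), $\operatorname{err}\ge\lfloor c\min\{\sqrt k,\ \varepsilon^4\beta^{-2}k/n\}\rfloor$.*
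3. *Without contamination, $\operatorname{err}\ge1$ if $n\le c(\beta^{-2}+\sqrt k/\beta)$.*

Appendix B contains the proof. Under the sample size condition of Theorem 3.1 with $\eta=\beta$, the term $n$ in part 1 is inactive. Also, every $Z\in\mathcal D$ has error at most $2k$. Hence, under (A) with $\varepsilon\le1/2-\alpha$, the two theorems match in $k,n,\varepsilon,\beta$, up to logarithmic factors and rounding. Under (H), they match in $k/n$ for fixed $\varepsilon>0$ and $\beta$.

### 3.2. Greedy DRE

For fixed $\varepsilon>0$ and $\beta$, Theorem 3.3 shows that exact recovery needs order $k$ samples. We now attain this order in polynomial time, up to a factor $\log d$, for small $\varepsilon$.

#### 3.2.1. Formulation

For a set of variables $V$, put
$$\Delta^V=(\Sigma_{p,VV})^{-1}-(\Sigma_{q,VV})^{-1}.$$
Let $\varepsilon'=c_1\beta^2$ with a small constant $c_1$. For each dataset, find weights $w\in[0,1]^n$ satisfying the convex constraints
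$$\sum_iw_i\ge(1-2\varepsilon')n,\qquad \frac1n\sum_iw_i\,x_{i,V}x_{i,V}^T\preceq4M\,\mathrm{Id}. \tag{3}$$
Define
$$f_V(v)=\sqrt{\pi/2}\;\frac1n\sum_iw_i|x_{i,V}^Tv| .$$
We estimate $u^T(\Sigma_{VV})^{-1}u$ by the squared value of the linear program $\max\{u^Tv:f_V(v)\le1\}$. Polarization with $u=e_i\pm e_j$ then estimates the entries of $\Delta^V$.

Greedy DRE starts from $V=\emptyset$. It adds one or two variables whenever the estimate for the enlarged set has an entry of magnitude at least $\beta/(4M^4)$ in a new row. When no addition is possible, it thresholds the estimate of $\Delta^V$ at $\beta/2$.

#### 3.2.2. Exact Recovery

**Theorem 3.4.** *Suppose Assumption 2.1 and either (H) or (A). If $\varepsilon\le c\beta^2$ and $n\ge C\beta^{-4}k\log d$, then Greedy DRE achieves exact recovery in polynomial time with probability at least $1-1/d$.*

Appendix C contains the proof. The permitted contamination ratio does not depend on $k$ or $d$.

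### 3.3. Single and Double Contamination

A clean dataset can supply the information that outliers destroy in Example 3.2. The next theorem shows this for the whole class.

**Theorem 3.5.** *There are positive constants $\varepsilon_0,a,C$, depending only on $M,s,\beta$, with the following property. Suppose Assumption 2.1 and (H), with $\varepsilon_q=0$ and $\varepsilon_p\le\varepsilon_0$, or conversely. If $n\ge\ell^Ck^{1-a}$, some estimator achieves exact recovery with probability at least $1-2/d$.*

Appendix D contains the proof. We do not claim polynomial running time for this estimator.

**Corollary 3.6.** *Fix $M$, $s$ and $\beta\le1/100$. Let $k\to\infty$ with $k\le d\le k^{O(1)}$. Let $n^*$ be the least sample size that permits exact recovery with probability $3/4$, uniformly under Assumption 2.1. For sufficiently small $\varepsilon_0>0$, the following hold.*

1. *Under (A) with $\varepsilon_p=\varepsilon_q=\varepsilon\le\varepsilon_0$, $n^*$ equals $\sqrt k+\varepsilon^2k$ up to polylogarithmic factors.*
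2. *Under (H) with a fixed ratio $\varepsilon\in(0,\varepsilon_0]$, $n^*$ is between $\Omega(k)$ and $O(k\log k)$ if both datasets are contaminated. It is at most $k^{1-a+o(1)}$ if only one is.*

*Proof.* The lower bounds follow from Theorem 3.3. For the upper bound in part 1, use Theorem 3.1 when $\varepsilon$ is below a sufficiently large negative power of $\log k$, so that its error bound is less than one. Otherwise use Theorem 3.4. The upper bounds in part 2 are Theorems 3.4 and 3.5. □

### 3.4. Related Works

The closest robust DRE result is that of Nagumo & Fujisawa (2025). Its analysis uses incoherence, $n\gtrsim k^3\log d$, and the outlier condition recalled in Section 1. Our theorems remove the first and third conditions and reduce the sample size. Their model is broader than ours, since it does not assume Gaussian inliers.

For clean data, direct estimators of sparse changes were analyzed by Zhao et al. (2014), Fazayeli & Banerjee (2016), Yuan et al. (2017) and Liu et al. (2017a). Gangrade et al. (2017) proved Gaussian lower bounds of order $\beta^{-2}\log d$. Dasarathy et al. (2013) found a square-root sketch size for bounded-degree matrices under two-sided sketches. Lemma A.1 is a Gaussian counterpart that also holds after deleting observations.

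The expression $\sqrt k+\varepsilon^2k$ parallels the sample complexity of robust Gaussian mean testing (Narayanan, 2022; Canonne et al., 2023). That problem is a single test with known covariance. Here the support, the nonzero values and a dense nuisance matrix are all unknown. For full covariance estimation, by contrast, contamination adds only $\varepsilon^2$ to the squared operator-norm error (Chen et al., 2018).

Several tools come from earlier work.

- Certification through subsets, and the packing argument for lists, follow the idea of resilience (Steinhardt et al., 2018).
- Hamming couplings were used for robust lower bounds by Acharya et al. (2021), and mean-cancelling outliers by Diakonikolas et al. (2017).
- Lemma A.1 uses the compressible/incompressible split of Rudelson & Vershynin (2008).
- Greedy DRE combines covariate filtering (Pensia et al., 2020) with an information potential in the spirit of Bresler (2015).
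- Theorem 3.5 uses unbiased estimates of covariance polynomials, as in Kong & Valiant (2018).

## 4. Conclusions

In the Gaussian model of Assumption 2.1, arbitrary outliers in both datasets can falsify only a small part of a large differential graph. Removing the last errors is expensive. Under a small fixed Huber contamination ratio, it takes order $k$ samples, whereas one clean dataset reduces this by a power of $k$.

Some questions remain. Under (H), our bounds leave a gap between $\varepsilon^4$ and $\varepsilon^2$. We have not determined the optimal exponent for single contamination, or whether the guarantee of Theorem 3.1 is attainable in polynomial time.

## A. Proof of Doubly Strong Robustness

We use standard Gaussian, Bernstein and VC concentration inequalities (Boucheron et al., 2013; Vershynin, 2018). In this appendix, constants may also depend on $\alpha$. By enlarging $C$ in Theorem 3.1, we may assume that $\ell$ exceeds any given constant and that $N\ge\ell^{C'}\sqrt k$ for any given $C'$.

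Let $X,Y\in\mathbb R^{N\times d}$ contain one pair of clean batches. The matrix $X_I$ consists of the rows in $I$.

### A.1. Bounds for One Batch

**Lemma A.1.** *There is an event $\mathcal E$ of probability at least $1-e^{-4\ell}$ on which the following hold.*

*(a) Any $j$ columns of $X$, $Y$ or $Y\Omega_q\Sigma_p$ form a matrix of norm at most $C(\sqrt N+\sqrt{j\ell})$. Moreover, $\|X\Delta\|,\|Y\Delta\|\le C\kappa\sqrt N$ and $\|X\Delta Y^T\|\le C\kappa N$.*

*(b) Every admissible $Z$ satisfies $\|XZY^T\|_F\le C\ell N\|Z\|_F$.*

*(c) Every admissible $Z$ and all $|I|,|J|\ge\zeta N$ satisfy $\|X_IZY_J^T\|_F\ge c\ell^{-2}N\|Z\|_F$.*

*Proof.* (a) The first claim is the Gaussian operator norm bound with a union bound over column sets. The others use $\operatorname{rank}\Delta\le k$ and, conditionally on $Y$, $\operatorname{rank}(\Delta Y^T)\le N$.

Applying the first claim to each column of an admissible $Z$ gives
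$$\|XZ\|_F,\quad\|YZ\|_F,\quad\|Y\Omega_q\Sigma_pZ\|_F\ \le\ C\sqrt N\|Z\|_F. \tag{4}$$
The same bounds hold for $Z^T$.

(b) Let $\|Z\|_F=1$, and sort its entries by decreasing magnitude. For $m=1,2,4,\ldots\le 2k$, form a piece from the entries of ranks $m,\ldots,2m-1$. There are $O(\ell)$ pieces. Each is a convex combination of admissible matrices $A$ with at most $m$ nonzero entries, all equal to $\pm m^{-1/2}$.

There are at most $e^{3m\ell}$ such matrices, and $\|A\|\le2s/\sqrt m$. By (a),
$$\|AY^T\|_F\le C\sqrt N,\qquad \|AY^T\|\le C(\sqrt{N/m}+\sqrt\ell).$$
Condition on $Y$. Gaussian concentration and a union bound give, for all these $A$,
$$\|XAY^T\|_F\le C\big(\sqrt N\|AY^T\|_F+\sqrt{m\ell}\,\|AY^T\|\big)\le C(N+\sqrt{N\ell}+\ell\sqrt k)\le CN.$$
Summing the pieces proves (b).

(c) Put $m_0=\lfloor N/\ell^2\rfloor$. For small $c$, each slab $\{x:|v^Tx|\le c\|v\|\}$ with $v\neq0$ has probability at most $\zeta/4$. Apply the VC inequality and a union bound over supports. Uniformly over $m_0$-sparse $v$, the empirical probability of the slab is at most $\zeta/4+C\sqrt{m_0\ell/N}\le\zeta/2$. Therefore
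$$\|X_Iv\|,\ \|Y_Jv\|\ge c\sqrt N\|v\|\quad\text{for all $m_0$-sparse $v$ and }|I|,|J|\ge\zeta N. \tag{5}$$

Let $\|Z\|_F=1$. Write $Z=Z'+Z''$, where $Z'$ contains the $m_0$ rows of largest norm.

Suppose first that $\|Z''\|_F\le\ell^{-2}$. Two applications of (5) give $\|X_IZ'Y_J^T\|_F\ge cN$. By (b), the contribution of $Z''$ is at most $CN/\ell$. This proves (c) in this case.

Otherwise, put $B=Z''Y_J^T$. By (5), $\|B\|_F^2\ge cN\ell^{-4}$. All entries of $Z''$ have magnitude at most $m_0^{-1/2}$. Its dyadic piece of size $m$ thus contributes at most
$$C\max\{m,m_0\}^{-1/2}(\sqrt N+\sqrt{m\ell})\le C\ell$$
to $\|B\|$. Hence $\|B\|\le C\ell^2$.

Given $Y$, the rows of $X_IZY_J^T$ are independent centered Gaussians with covariance at least $B^TB/M$. By Anderson's inequality, increasing the covariance can only decrease the probability of a centered ball. The lower tail bound for weighted chi-squares now gives, for fixed $Z,I,J$,
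$$\Pr\{\|X_IZY_J^T\|_F\le cN\ell^{-2}\mid Y\}\le\exp(-c|I|\,\|B\|_F^2/\|B\|^2)\le\exp(-cN^2\ell^{-8}).$$
Take a union bound over $I$, $J$, admissible supports, and an $\ell^{-4}$-net of the matrices in this second case on each support. There are at most $\exp(CN+Ck\ell)$ choices. Part (b) extends the bound from the nets to all such $Z$. □

Define
$$\xi_{IJ}=N^{-2}\sum_{i\in I,\,j\in J}\psi(x_i,y_j;\Delta).$$

**Lemma A.2.** *Fix an admissible $U$, sets $I,J$, and $\tau\ge1$. For each statement below, the probability that $\mathcal E$ occurs and the statement fails is at most $4e^{-\tau}$.*

*(i) $|\langle U,\xi_{IJ}\rangle|\le C\ell\kappa\sqrt{\tau/N}\,\|U\|_F$.*

*(ii) If $\min\{|I|,|J|\}\le\tau$, then $|\langle U,\xi_{IJ}\rangle|\le C\kappa(\tau/N)\|U\|_F$.*

*(iii) If $\min\{|I|,|J|\}\le\tau$, then $\|X_IUY_J^T\|_F^2\le C\tau N\|U\|_F^2$.*

*Proof.* For a fixed matrix $V$, let $Q_X(V)=\langle V,X_I^TX_I-|I|\Sigma_p\rangle$. Define $Q_Y$ in the same way. Bernstein's inequality gives
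$$\Pr\{|Q_X(V)|>C\|V\|_F(\sqrt{|I|\tau}+\tau)\}\le2e^{-\tau}. \tag{6}$$

We also need a self-normalized bound. For a standard normal $g$ and every real $z$,
$$\mathbb E\,e^{z(g^2-1)-2z^2g^2}=e^{-z}(1-2z+4z^2)^{-1/2}\le e^{Cz^2}.$$
Write $x_i=\Sigma_p^{1/2}g_i$ and $H=\Sigma_p^{1/2}(V+V^T)\Sigma_p^{1/2}/2$. Diagonalizing $H$ shows that, for every real $\mu$,
$$\mathbb E\exp\Big(\mu Q_X(V)-2\mu^2\sum_{i\in I}\|Hg_i\|^2-C\mu^2|I|\,\|H\|_F^2\Big)\le1.$$
For any fixed $R>0$, taking $\mu=\pm\sqrt\tau/R$ yields
$$\Pr\{|Q_X(V)|>CR\sqrt\tau,\ \ \|XV\|_F+\|XV^T\|_F+\sqrt N\|V\|_F\le R\}\le2e^{-\tau}. \tag{7}$$

Assume $\|U\|_F=1$. Since $\mathrm{Id}-\Sigma_p\Delta=\Sigma_p\Omega_q$, direct expansion gives
$$\langle U,\xi_{IJ}\rangle=\frac{|I|}{N^2}Q_Y(V_1)-\frac1NQ_X(V_2), \tag{8}$$
where
$$V_1=\Omega_q\Sigma_pU,\qquad V_2=N^{-1}U\big(|J|\,\mathrm{Id}+Y_J^TY_J\Delta\big).$$

On $\mathcal E$, (4) shows that the norm condition in (7) holds for $(Y,V_1)$ with $R=C\sqrt N$. For $V_2$, Lemma A.1 gives
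$$\begin{aligned}
\|V_2\|_F&\le1+N^{-1}\|UY^T\|_F\|Y\Delta\|\le C\kappa,\\
\|XV_2\|_F&\le\|XU\|_F+N^{-1}\|XUY^T\|_F\|Y\Delta\|\le C\ell\kappa\sqrt N,\\
\|XV_2^T\|_F&\le\|XU^T\|_F+N^{-1}\|X\Delta Y^T\|\,\|YU^T\|_F\le C\kappa\sqrt N.
\end{aligned}$$
Apply (7) to both terms of (8), conditioning on $Y$ for the second. This proves (i).

If $|I|\le\tau$, applying (6) to (8) proves (ii). Gaussian concentration given $Y$, together with (4), proves (iii). The case $|J|\le\tau$ follows by exchanging the datasets, because $\psi(x,y;\Delta)^T=-\psi(y,x;-\Delta)$. □

### A.2. A Bound Uniform over Selections

Let $\mathcal L$ be the family of intersections of two overlapping feasible selections.

**Lemma A.3.** *On clean data, with probability at least $1-2e^{-3\ell}$,*
$$|\langle S,\Phi(T,\Lambda)-\Delta\rangle|\le\rho(m)$$
*for all $\Lambda\in\mathcal L$, all admissible $T\supseteq\operatorname{supp}\Delta$, and all $S\in\{0,\pm1\}^{d\times d}$ supported in $T$ with $m\ge|T\setminus\operatorname{supp}\Delta|$ nonzero entries.*

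*Proof.* We may assume $m\ge1$. On matrices supported in $T$, define the self-adjoint operator
$$R_tZ=Z-\lambda N^{-2}P_T\big(X_{I_t}^TX_{I_t}ZY_{J_t}^TY_{J_t}\big),$$
using batch $t$. Let $\xi_t=\xi_{I_tJ_t}$. Recursion (1) becomes
$$Z_t-\Delta=R_t(Z_{t-1}-\Delta)+\lambda P_T\xi_t.$$
Put $U_L=S$ and $U_{t-1}=R_tU_t$. Then
$$\langle S,Z_L-\Delta\rangle=-\langle U_0,\Delta\rangle+\lambda\sum_{t=1}^L\langle U_t,\xi_t\rangle. \tag{9}$$
The matrix $U_t$ depends only on batches after $t$. We may therefore apply Lemma A.2 to it conditionally.

Work on the event that $\mathcal E$ holds in all batches. Lemma A.1(b) gives $0\preceq R_t\preceq\mathrm{Id}$, so $\|U_t\|_F\le\sqrt m$. Since $\Lambda$ has mass at least $2\zeta$, at least $\zeta L$ batches have $|I_t|,|J_t|\ge\zeta N$. In these batches, Lemma A.1(c) gives $\|R_t\|\le1-c\ell^{-7}$. Consequently,
$$|\langle U_0,\Delta\rangle|\le e^{-c\ell^2}M\sqrt{mk}\le\sqrt{m/N}.$$

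Let $\bar\varepsilon=\max\{\bar\varepsilon_p,\bar\varepsilon_q\}$. A member of $\mathcal L$ omits at most $2\bar\varepsilon N$ points from each batch of each dataset. Thus $\log|\mathcal L|\le4\bar\varepsilon NL\ell$. For a given $m$, there are at most $e^{5m\ell}$ pairs $(T,S)$. Set
$$\tau_0=10m\ell,\qquad \tau_1=\tau_0+4\bar\varepsilon NL\ell.$$
We apply Lemma A.2 with $\tau_0$ to quantities that do not involve $\Lambda$, and with $\tau_1$ to all others. The union bound over $m,T,S,\Lambda,t$ costs at most $e^{-3\ell}$.

*Case $m\ge\bar\varepsilon N$.* Here $\tau_1\le CL\ell m$. Part (i) bounds each term $\langle U_t,\xi_t\rangle$ by $\ell^C\kappa m/\sqrt N$, which is sufficient.

*Case $m<\bar\varepsilon N$.* Here $\tau_1/N\le CL\ell\bar\varepsilon$. Use a superscript $\circ$ for the selection that retains every point, and write
$$\langle U_t,\xi_t\rangle=\langle U_t^\circ,\xi_t^\circ\rangle-\langle U_t^\circ,\xi_t^\circ-\xi_t\rangle+\langle U_t-U_t^\circ,\xi_t\rangle.$$

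By (i), the first term is at most $C\ell\kappa\sqrt{m\tau_0/N}$ in magnitude.

For the second term, $\xi_t^\circ-\xi_t=\xi_{I_t^c,[N]}+\xi_{I_t,J_t^c}$. Part (ii) bounds it by $C\kappa\sqrt m\,\tau_1/N$.

For the third term, let $D_t=R_t-R_t^\circ$. Since $0\preceq D_t\preceq\mathrm{Id}$, part (iii) gives
$$\|D_tU_t^\circ\|_F^2\le\langle U_t^\circ,D_tU_t^\circ\rangle=\frac{\lambda}{N^2}\left(\|X_{I_t^c}U_t^\circ Y^T\|_F^2+\|X_{I_t}U_t^\circ Y_{J_t^c}^T\|_F^2\right)\le\frac{Cm\tau_1}N.$$
The identity $U_{t-1}-U_{t-1}^\circ=R_t(U_t-U_t^\circ)+D_tU_t^\circ$ now implies
$$\|U_t-U_t^\circ\|_F\le CL\sqrt{m\tau_1/N}.$$
This difference also depends only on later batches. Part (i) therefore bounds the third term by $C\ell L\kappa\sqrt m\,\tau_1/N$.

Finally, $\bar\varepsilon\le C(\varepsilon+\ell/N)\le C(\varepsilon+\sqrt{m/N})$. Summing in (9) proves the lemma for sufficiently large $C_1$. □

### A.3. Proof of Theorem 3.1

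Represent (H) as independent replacement of points in a clean sample. In both models, let $\Lambda^*$ retain the unreplaced points. Bernstein's inequality for binomial or hypergeometric counts shows that $\Lambda^*$ is feasible with probability at least $1-2Le^{-4\ell}$.

On any subselection of $\Lambda^*$, recursion (1) uses only clean points. Lemma A.3 therefore shows that $(\Delta,\Lambda^*)$ is certified. By maximality, some returned pair $(Z,\Lambda)$ has a selection that overlaps $\Lambda^*$.

Take $T=\operatorname{supp}Z\cup\operatorname{supp}\Delta$. Let $S$ equal the sign of $Z-\Delta$ on the $m$ entries where $|Z_{uv}-\Delta_{uv}|\ge\eta$, and zero elsewhere. Since $\eta\le\beta$, we have $m\ge\operatorname{err}(Z)$. Thus (2) applies to both certified pairs, with the same matrix $\Phi(T,\Lambda\cap\Lambda^*)$. It gives
$$\eta m\le\langle S,Z-\Delta\rangle\le2\rho(m).$$
The sample size condition ensures $2\ell^{C_1}\kappa/\sqrt N\le\eta/2$. Hence $\sqrt m\le4\ell^{C_1}\kappa\varepsilon/\eta$. This proves the error bound, because $\kappa^2\le2L(1+k/n)$.

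It remains to bound the list length. Put $A=(1-\varepsilon_p)(1-\varepsilon_q)\ge\alpha^2$. Regard selections as subsets of $[L]\times[N]^2$. Each feasible selection has mass at least $A-\zeta$. Suppose that $H=\lceil1/A\rceil+1\le3/\alpha^2$ of them were pairwise nonoverlapping. Bonferroni's inequality would give
$$1\ge H(A-\zeta)-H^2\zeta\ge1+\alpha^2-2H^2\zeta>1,$$
a contradiction. If $\varepsilon\le1/2-\alpha$, any two feasible selections intersect in mass at least $(1-2\bar\varepsilon)^2\ge\alpha^2\ge2\zeta$. The list then has one member. □

## B. Proof of the Lower Bounds

**Lemma B.1.** *Let $O$ be uniform among $K\times m$ matrices with orthonormal columns, where $m+1<K$. For every $A$,*
$$\mathbb E\,e^{\langle A,O\rangle}\le\exp\left\{\frac{\|A\|_F^2}{2(K-m-1)}\right\}.$$

*Proof.* A standard Gaussian matrix factors as $G=O(G^TG)^{1/2}$ with independent factors. By rotation invariance, $\mathbb E[G\mid O]=\sigma O$ for a scalar $\sigma$. A uniformly chosen eigenvalue of $G^TG/K$ has mean $1$ and second moment $1+(m+1)/K$. The inequality $\sqrt z\ge(3z-z^2)/2$ gives $\sigma\ge\sqrt K\{1-(m+1)/(2K)\}$, so $\sigma^2\ge K-m-1$. Jensen's inequality gives $\mathbb Ee^{\langle A,O\rangle}\le\mathbb Ee^{\langle A,G\rangle/\sigma}$. □

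*Proof of Theorem 3.3.* Put $K=\lfloor k/8\rfloor$ and $b=4\beta$, and let $1\le m\le K/4$. We construct pairs of hypotheses with diagonal $\Delta$. Their supports differ in $m$ entries of magnitude $2\beta$.

To turn these entries into edges, pair each coordinate with an independent standard normal coordinate, and rotate each pair by $45^\circ$. A diagonal entry $z$ becomes a $2\times2$ block with all entries $z/2$. Add independent standard normal coordinates to reach dimension $d$. These operations preserve divergences. All models below then satisfy Assumption 2.1, and the two supports differ in $4m$ entries.

If the two laws of the observed data are within total variation distance $1/3$, every estimator has error at least $2m$ with probability at least $1/3$ under one hypothesis. If that hypothesis is a mixture, the same holds under one of its members.

**Adaptive contamination.** In Example 3.2, let $P_0$ be the law of all $2n$ clean points when $W=0$. Let $P_1$ be their law when $W=\sqrt b\,O$, with $O$ uniform.

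Multiply the reference values of $v$ by $\sqrt2$. Each observation then satisfies $v_i=Wz_i+g_i$, where $g_i$ is standard normal and $z_i$ equals $u_i$ or $u_i/\sqrt2$. Put $\Gamma=\sum_iz_iz_i^T$, and let $W'$ be an independent copy of $W$. Conditionally on the $u_i$, Lemma B.1 gives
$$1+\chi^2(P_1\|P_0)=\mathbb E\,e^{\langle W\Gamma,W'\rangle}\le\exp(C\beta^2\|\Gamma\|_F^2/K).$$
Use $\mathrm{KL}\le\log(1+\chi^2)$ and average over the $u_i$. We obtain
$$\mathrm{KL}(P_1\|P_0)\le C\beta^2(mn^2+m^2n)/K. \tag{10}$$

Marton's inequality states the following (Marton, 1986; Boucheron et al., 2013, Chapter 8). If $P_0$ is a product of $2n$ measures, then any $P_1$ can be coupled with it so that the expected number of unequal coordinates is at most $\sqrt{n\,\mathrm{KL}(P_1\|P_0)}$.

If $m\le n$ and $m\le c\varepsilon^2k/(n\beta^2)$, this expectation is at most $\varepsilon n/3$. Under $P_0$, the adversary draws the coupled sample and substitutes it whenever at most $\varepsilon n$ replacements are needed. Markov's inequality shows that this succeeds with probability at least $2/3$. Under $P_1$, the adversary does nothing. The observed laws are within distance $1/3$.

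For a second construction, take $\Omega_q=\mathrm{Id}$. Let $\Omega_p$ be either $\mathrm{Id}$, or $\mathrm{Id}$ with $2\beta$ added to $m$ diagonal entries. Then
$$\mathrm{KL}(P_1\|P_0)\le Cnm\beta^2. \tag{11}$$
The same coupling works when $m\le c\varepsilon^2/\beta^2$. Choosing the better construction proves part 1.

**No contamination.** Take $m=1$ in (10) or (11), and apply Pinsker's inequality. This proves part 3.

**Huber contamination.** Let $\varepsilon>0$ and $m^2\le K$. Suppose that
$$\delta=\frac{b^2mn}{\varepsilon^4K}$$
is sufficiently small. The alternative inliers are again those of Example 3.2 with $W=\sqrt b\,O$.

Under the null, let $u$ be standard normal and let $v$ be an independent centered Gaussian. Its covariance is $(1+bm/K)\mathrm{Id}$ for the target and $\frac12(1+bm/(2K))\mathrm{Id}$ for the reference. The null outliers have the same distributions as the null inliers.

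Divide $v$ by its null standard deviation. An alternative inlier then has the form
$$v_i=\omega_i\sqrt{a_i}\,Wu_i+\sqrt{1-\omega_i^2t_i}\;g_i,\qquad t_i=a_ibm/K, \tag{12}$$
with $\omega_i=1$. Here $a_i=(1+bm/K)^{-1}$ for the target and $a_i=(2+bm/K)^{-1}$ for the reference.

Define the alternative outliers by (12) with $\omega_i=-(1-\varepsilon)/\varepsilon$. The variables $\omega_i$ are then independent, centered, and bounded by $1/\varepsilon$. The variances in (12) are positive, because
$$\varepsilon^{-4}t_i^2\le\delta m/(nK)\le\delta. \tag{13}$$

Let $f,f',\varphi$ be the densities of $\mathcal N(\mu,(1-t)\mathrm{Id})$, $\mathcal N(\mu',(1-t')\mathrm{Id})$ and $\mathcal N(0,\mathrm{Id})$ on $\mathbb R^K$. Gaussian integration gives
$$\int\frac{ff'}{\varphi}=(1-tt')^{-K/2}\exp\left\{\frac{2\mu^T\mu'-t'\|\mu\|^2-t\|\mu'\|^2}{2(1-tt')}\right\}.$$
Apply this to independent copies $(W,\omega)$ and $(W',\omega')$. Write $\theta_i=\omega_i\omega_i'$ and $\tilde\theta_i=\theta_i/(1-\theta_i^2t_i^2)$. Use Lemma B.1, the bound $\theta_i\tilde\theta_i\ge\theta_i^2$, and $-\log(1-z)\le z+z^2$ for $0\le z\le1/2$. Conditionally on the $u_i$, we get $1+\chi^2\le\mathbb E_\theta e^F$, where
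$$F=\frac{b^2}{2(K-m-1)}\sum_{i,j}\tilde\theta_i\tilde\theta_ja_ia_j(u_i^Tu_j)^2+\sum_i\left\{\frac{\theta_i^2a_i^2b^2}{2K}\big(m^2-2m\|u_i\|^2\big)+K\theta_i^4t_i^4\right\}.$$

By Markov's inequality, with probability at least $0.9$,
$$\sum_i(\|u_i\|^2-m)^2\le Cnm,\qquad\sum_{i\ne j}(u_i^Tu_j)^4\le Cn^2m^2.$$
These bounds imply $\sum_i\|u_i\|^4\le Cnm^2$ and $\sum_{i\ne j}(u_i^Tu_j)^2\le Cn^2m$. On this event we simplify $F$, using (13) and $m^2\le K$.

- Replacing $\tilde\theta$ by $\theta$ costs at most $C\delta^2m(n+m)/(nK)\le C\delta^2$.
- The terms $K\theta_i^4t_i^4$ sum to at most $2\delta^2m^2/(nK)\le2\delta^2$.
- Replacing $K-m-1$ by $K$ in the diagonal terms costs at most $C\delta m^2/K\le C\delta$.
- The remaining diagonal terms combine into $\sum_i\theta_i^2a_i^2b^2(\|u_i\|^2-m)^2/(2K)\le C\delta$.

Thus $F\le C\delta+\sum_{i\ne j}A_{ij}\theta_i\theta_j$ for a matrix $A$, determined by the $u_i$, with $\varepsilon^{-4}\|A\|_F\le C\delta$. The $\theta_i$ are independent, centered, and bounded by $\varepsilon^{-2}$. The moment generating function bound underlying the Hanson–Wright inequality (Vershynin, 2018, Section 6.2) gives
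$$\mathbb E\exp\Big(\sum_{i\ne j}A_{ij}\theta_i\theta_j\Big)\le\exp(C\varepsilon^{-8}\|A\|_F^2)\le e^{C\delta^2}.$$
Hence $\chi^2\le e^{C\delta}-1$ on an event of probability at least $0.9$. For small $\delta$, the total variation distance is below $1/3$. This proves part 2. □

## C. Proof of Exact Recovery by Greedy DRE

**Lemma C.1.** *Let the eigenvalues of $\Sigma$ lie in $[1/M,M]$. Suppose that at most $\varepsilon'n$ points of a sample from $\mathcal N(0,\Sigma)$ are replaced, and that $n\ge Ck_0\log d$. With probability at least $1-d^{-3}$, the following holds for all $|V|\le k_0$. The constraints (3) are feasible, and every solution satisfies, for all $v$,*
$$\left|f_V(v)-\sqrt{v^T\Sigma_{VV}v}\right|\le C\left(\sqrt{\varepsilon'}+\sqrt{k_0\log d/n}\right)\|v\|.$$

*Proof.* With high probability, all clean empirical covariance matrices on these sets are at most $2M\,\mathrm{Id}$. The indicator of the unreplaced points then satisfies (3).

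Let $f_V^\circ$ be the unweighted version of $f_V$ on the clean sample. Symmetrization and contraction bound the expectation of
$$\sup_{\|v\|=1}\left|f_V^\circ(v)-\sqrt{v^T\Sigma_{VV}v}\right|$$
by $C\sqrt{k_0/n}$. This supremum is $C/\sqrt n$-Lipschitz in the underlying standard normal variables. Gaussian concentration and a union bound over $V$ give the sampling term.

The difference $f_V-f_V^\circ$ consists of inserted points with total weight at most $\varepsilon'n$, and removed clean points with total weight at most $3\varepsilon'n$. Cauchy–Schwarz and the two covariance bounds show that both parts are at most $C\sqrt{\varepsilon'}\|v\|$. □

*Proof of Theorem 3.4.* Take $k_0=Ck/\beta^2$ with a sufficiently large constant. In either contamination model, each dataset has at most $\varepsilon'n$ outliers, except with probability $d^{-3}$. Lemma C.1 gives a multiplicative approximation of the norm $\sqrt{v^T\Sigma_{VV}v}$, and hence of its dual norm. For suitable constants, all entries of all $\Delta^V$ with $|V|\le k_0$ are therefore estimated within $\beta/(8M^4)$.

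**The algorithm does not stop too early.** Let $R=V^c$, and suppose that $\Delta$ has a nonzero row in $R$. The conditional covariances given $x_V$ are $B_g=(\Omega_{g,RR})^{-1}$ for $g=p,q$.

If $\Delta_{RR}\ne0$, then $B_q-B_p=B_p\Delta_{RR}B_q$, and
$$\langle\Delta_{RR},B_q-B_p\rangle\ge M^{-2}\|\Delta_{RR}\|_F^2\ge M^{-2}\beta\sum_{i,j\in R}|\Delta_{ij}|.$$
Some entry $(i,j)$ of $B_q-B_p$ thus has magnitude at least $\beta/M^2$. With $A=\{i,j\}$,
$$\Delta^{V\cup A}_{AA}=(B_{p,AA})^{-1}-(B_{q,AA})^{-1}.$$
This block has norm at least $\beta/M^4$. It therefore has an entry of magnitude at least $\beta/(2M^4)$.

If $\Delta_{RR}=0$, write $B=B_p=B_q$. The same argument, applied to $\langle\Delta_{RV},B\Delta_{RV}\rangle$, finds $i\in R$ and $j\in V$ with $|(B\Delta_{RV})_{ij}|\ge\beta/M$. The conditional law of $x_i$ given $x_V$ then shows that
$$|\Delta^{V\cup\{i\}}_{ij}|=|(B\Delta_{RV})_{ij}|/B_{ii}\ge\beta/M^2.$$
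In both cases an addition is available.

**The set stays small.** Suppose that $A$ is added to $V$. By the chain rule, the divergence $\mathrm{KL}(p_V^*\|q_V^*)$ of the marginals increases by
$$\mathrm{KL}\big(p^*_{V\cup A}\,\big\|\,p_V^*(x_V)\,q^*(x_A\mid x_V)\big).$$
Both arguments are centered Gaussians whose eigenvalues are bounded above and below in terms of $M$. For such Gaussians, the divergence is comparable to the squared Frobenius distance between the precision matrices. In the rows $A$, the difference of these matrices equals $\Delta^{V\cup A}$. Each addition therefore increases the divergence by at least $c\beta^2$.

The total divergence is at most $\mathrm{KL}(p^*\|q^*)\le C\|\Delta\|_F^2\le Ck$. By induction, all sets examined have size at most $k_0$.

At termination, $V$ contains all nonzero rows of $\Delta$. The Schur complement formula gives $\Delta^V=\Delta_{VV}$, so thresholding recovers the support. There are at most $d$ additions, and each search examines at most $d^2$ sets. The convex programs have slack and need only inverse-polynomial accuracy. The running time is polynomial. □

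## D. Proof for Single Contamination

*Proof of Theorem 3.5.* By symmetry, assume $\varepsilon_q=0$. Let $\eta=c\beta^2$ be sufficiently small, and take $\varepsilon_0\le c\eta^2$. Split each dataset into two independent halves.

**Step 1: a small family of candidates.** We will choose $a\le1/2$, so Theorem 3.1 applies to the first halves. It gives $\widehat Z\in\mathcal D$ that differs from $\Delta$ by at least $\eta$ in at most
$$m=\lceil\ell^C(1+k/n)\rceil$$
entries.

Consider all matrices obtained by overwriting at most $m$ entries of $\widehat Z$ with values in $\eta\mathbb Z\cap[-M,M]$. Let $\mathcal Z$ consist of those that are symmetric, admissible, and of norm at most $M+1$. Then $\log|\mathcal Z|\le C_\beta m\ell$. Rounding the true values at the inaccurate entries toward zero gives $Z^*\in\mathcal Z$ with $\|Z^*-\Delta\|\le2s\eta$.

Every $Z\in\mathcal Z$ differs from $\Delta$ by at least $\eta$ in at most $2m$ entries. Hence
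$$Z-\Delta=E+E',\qquad \operatorname{supp}E\subset V\times V,\quad|V|\le2m,\quad\|E'\|\le3s\eta. \tag{14}$$
In particular, $\|E\|\le C$.

**Step 2: a test for the candidates.** Put $H_Z=\Sigma_q^{1/2}Z\Sigma_q^{1/2}$. The spectrum of $\mathrm{Id}+H_{Z^*}$ lies in $[M^{-2}/2,\,2M^2]$. Choose a polynomial $g$ such that $|1-(1+z)g(z)|\le\eta$ whenever $1+z$ lies in this interval. Define
$$\begin{aligned}
F_1(Z)&=\Sigma_q^{1/2}g(H_Z)\Sigma_q^{1/2},\\
F_2(Z)&=\Sigma_q^{1/2}\{\mathrm{Id}-(\mathrm{Id}+H_Z)g(H_Z)\}^2\Sigma_q^{1/2},\\
D(Z)&=\sup_u\big\{|u^T(F_1(Z)-\Sigma_p)u|+u^TF_2(Z)u\big\},
\end{aligned}$$
where the supremum is over $2m$-sparse unit vectors. Both $F_1(Z^*)$ and $\Sigma_p$ are within $C\eta$ of $(\Omega_q+Z^*)^{-1}$ in norm, and $\|F_2(Z^*)\|\le M\eta^2$. Thus $D(Z^*)\le C\eta$.

Conversely, suppose that $Z\in\mathcal Z$ and $D(Z)\le C\eta$. Take a unit vector $u$ supported on the set $V$ in (14), and put $z=F_1(Z)u$. The two terms of $D$ give
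$$\|z_V-\Sigma_{p,VV}u_V\|\le C\eta,\qquad(\Omega_q+Z)z=u-e,\quad\|e\|^2\le M\,u^TF_2(Z)u\le C\eta.$$
Since $\Omega_q+Z=\Omega_p+E+E'$,
$$z=\Sigma_p(u-e-Ez-E'z). \tag{15}$$
The vector $Ez$ depends only on $z_V$, so its norm is at most $C$. Since $\|E'\|\le3s\eta$ is small, (15) implies $\|z\|\le C$. Restricting (15) to $V$ now yields
$$\|\Sigma_{p,VV}E_{VV}\Sigma_{p,VV}u_V\|\le C\sqrt\eta.$$
This holds for every such $u$, so $\|Z-\Delta\|\le C\sqrt\eta<\beta/2$. The constants in this step depend only on $M$ and $s$, and not on $g$.

It therefore suffices to estimate $D$ within $3\eta$, uniformly on $\mathcal Z$. We then minimize the estimate and threshold the minimizer at $\beta/2$.

**Step 3: estimation of the test.** Constants may now depend on $\beta$. Condition on the first halves. Apply Lemma C.1 to the second reference half, with $\varepsilon'=2\varepsilon_0$ and $k_0=2m$. If $n\ge Cm\ell$, it estimates all the required values $u^T\Sigma_pu$ within $\eta$.

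Both $F_1(Z)$ and $F_2(Z)$ are fixed linear combinations of $\Sigma_q(Z\Sigma_q)^j$ for $0\le j\le J$, where $J=2(\deg g+1)$. It suffices to estimate their entries within $\eta/(2m)$.

Divide the second target half into $\lceil Cm\ell\rceil$ groups. Divide each group into $J+1$ blocks of size $n'\ge cn/(m\ell)$. Their sample covariances $\widehat\Sigma_0,\ldots,\widehat\Sigma_J$ give the unbiased estimate
$$e_u^T\widehat\Sigma_0Z\widehat\Sigma_1\cdots Z\widehat\Sigma_je_v \tag{16}$$
of an entry of $\Sigma_q(Z\Sigma_q)^j$.

For a fixed vector $w$,
$$\operatorname{Cov}(\widehat\Sigma_iw)=\frac{(w^T\Sigma_qw)\Sigma_q+\Sigma_qww^T\Sigma_q}{n'}\preceq\frac{2M^2\|w\|^2}{n'}\mathrm{Id}.$$
Since $\|Z\|\le C$ and $\|Z\|_F^2\le Ck$, it follows that
$$\mathbb E\|Z\widehat\Sigma_iw\|^2\le C(1+k/n')\|w\|^2.$$
Reveal the factors in (16) from right to left. At each step, the expectation of the unrevealed left part is a vector of bounded norm. Orthogonality of the martingale differences therefore bounds the variance of (16) by $C(1+k/n')^J/n'$.

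Suppose that this variance is at most $c/m^2$. Chebyshev's inequality then gives the required accuracy for a fixed entry, in each group, with probability at least $3/4$. The medians over the groups are accurate for all entries and all $Z\in\mathcal Z$, except with probability $e^{-3\ell}$.

We have $n'\ge n/\{\ell^C(1+k/n)\}$ and $1+k/n'\le\ell^C(1+k/n)^2$. All requirements of this step thus follow from
$$n\ge\ell^C(1+k/n)^{2J+3}.$$
After enlarging $C$, this holds whenever $n\ge\ell^Ck^{1-a}$ with $a=1/(2J+4)$. □
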